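\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}[1]{\{\pm1\}^{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SK}{\mathsf{SK}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tv}{\mathrm{d}_{\mathsf{TV}}}
\newcommand{\kl}{\mathrm{d}_{\mathsf{KL}}}

\title{Learning the Sherrington-Kirkpatrick Model\\ by Freeing Two Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

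\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran and Klivans proved that the Sparsitron algorithm recovers an Ising
model with random weights, and in particular the Sherrington-Kirkpatrick (SK) model,
in polynomial time at every inverse temperature $\beta\le\sqrt{\log n}$. We give a
simpler proof.

Their argument establishes a tail bound for the local fields under the Gibbs measure
and passes it to a recovery theorem of Gaitonde and Mossel. Ours needs neither step.
To bound the error in the weight between two spins, we delete every term containing
either spin. The two spins become fair coins, so an error in the weight is visible
half of the time. One application of Cauchy-Schwarz carries this back to the true
model.

The same two lemmas, unchanged, give parameter recovery for random Markov Random
Fields of higher order, including pure $t$-spin models.
\end{abstract}

\section{Introduction}
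This paper concerns the task of estimating the weights of a binary graphical model
from independent samples. The basic case is the Ising model $D_{A,h}$ on $\cube{n}$,
where $A$ is a symmetric interaction matrix with zero diagonal, $h$ is an external
field, and
\[
 D_{A,h}(x)\propto\exp\Bigl(\sum_{i<j}A_{ij}x_ix_j+\sum_ih_ix_i\Bigr).
\]
\emph{Parameter recovery} asks for entrywise estimates of $A$ and $h$. Its worst-case
cost is governed by the \emph{width} $\lambda=\max_i(\sum_j|A_{ij}|+|h_i|)$. The
Sparsitron algorithm of Klivans and Meka \cite{KM} estimates $A$ to constant accuracy
from $e^{O(\lambda)}\log n$ samples, and an exponential dependence on $\lambda$ is
necessary in general \cite{SW}.

\subsection{Random Weights and the SK Model}
In the Sherrington-Kirkpatrick model $\SK(\beta)$, the weights
$A_{ij}\sim\mathcal N(0,\beta^2/n)$ and the fields $h_i\sim\mathcal N(0,1)$ are
independent. The width grows like $\beta\sqrt n$, so the worst-case bound is far from
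polynomial.

The first polynomial bounds were for high temperature. Anari, Jain, Koehler, Pham and
Vuong \cite{AJKPV} learned the model in total variation for $\beta<1/4$. Gaitonde and
Mossel \cite{GM} recovered the parameters for all $\beta<1$ at zero field, using
bounds on the covariance matrix. Chandrasekaran and Klivans \cite{CK} then showed that
the phase transition at $\beta=1$ is no obstacle: Sparsitron succeeds in polynomial
time up to $\beta=\sqrt{\log n}$, on every graph. Theirs is the only earlier proof of
this theorem that we know.

\subsection{Our Results}
We give a short, direct proof of the theorem of \cite{CK}. For the SK model it reads
as follows.

\begin{theorem}[Corollary~\ref{cor:sk}, Informal; {\cite[Theorem 1.1]{CK}}]
For all but an $O(1/n)$ fraction of the instances of $\SK(\beta)$, Sparsitron estimates
every entry of $A$ and $h$ to within $\epsilon$ from
$N=\exp(O(\beta^2+\beta\sqrt{\log n}))\cdot\poly(n,1/\epsilon)$ samples, in time
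$O(n^2N)$.
\end{theorem}

We prove it in the full generality of \cite{CK}, where the graph is arbitrary and
unknown to the learner.

\begin{definition}[Random Ising Model \cite{CK}]\label{def:ising}
Fix $\beta>0$ and a graph $G$ on $[n]$ of maximum degree $d$. Under $\D_{G,\beta}$,
each edge has weight $\beta/\sqrt{d+1}$ times a standard Gaussian or Rademacher
variable, and non-edges have weight zero. The field is zero, or has standard Gaussian
or Rademacher entries. All these variables are independent. We put $\gamma=\beta$ if
the field is zero, and $\gamma=\sqrt{\beta^2+1}$ otherwise.
\end{definition}

\begin{theorem}[Theorem~\ref{thm:ising}, Informal; {\cite[Theorems 1.4 and 3.5]{CK}}]
For all but an $O(1/n)$ fraction of the instances of $\D_{G,\beta}$, Sparsitron
estimates $A$ to within $\epsilon$ and $h$ to within $n\epsilon$ from
$N=\exp(O(\gamma^2+\gamma\sqrt{\log n}))\cdot\poly(d,\log n,1/\epsilon)$ samples, in
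time $O(n^2N)$.
\end{theorem}

The formal bound is that of \cite{CK}, with a factor $d\log n$ reduced to $d+\log n$.
Their statement writes $\beta$ for $\gamma$. The two differ by more than a constant
factor only when there is a field and $\beta\to0$, and then the field does have to be
counted (Remark~\ref{rem:field}).

The idea is to measure the learner's error under a more convenient distribution.
Sparsitron returns an affine function that predicts $X_i$ well, and we must show that
its coefficient of $x_j$ is close to $A_{ij}$. This would be easy if $X_j$ were a fair
coin independent of the other spins. Earlier analyses work to show that, in a typical
sample, $X_j$ is not too far from such a coin. We make it exactly such a coin by
deleting all terms that contain $x_i$ or $x_j$. By Cauchy-Schwarz, the deletion costs
one exponential moment of the deleted terms (Lemma~\ref{lem:transfer}). That moment is
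taken under a measure independent of those terms, so it is bounded by an ordinary
moment generating function (Lemma~\ref{lem:cost}).

The only result we import is the distribution-free regression guarantee of
Sparsitron, which is also the starting point of \cite{CK}.

\subsection{Our Results: Markov Random Fields}
A $t$-wise Markov Random Field (MRF) is a distribution
$D_\psi(x)\propto e^{\psi(x)}$ on $\cube n$, where $\psi$ has degree at most $t$. Two
random families are treated in \cite{CK}.

\begin{definition}[Random MRFs]\label{def:mrf}
For a graph $G$ of maximum degree $d$, the model $\D_{G,\beta,t}$ has
$\psi(x)=\beta(d+1)^{-(t-1)/2}\sum_Ug_U\prod_{i\in U}x_i$. Here $U$ ranges over the
nonempty cliques of size at most $t$, and the $g_U$ are independent standard Gaussian
or Rademacher variables. The \emph{pure $t$-spin model} has
$\psi(x)=\beta n^{-(t-1)/2}\sum_{a\in[n]^t}g_a\,x_{a_1}\cdots x_{a_t}$, with
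independent standard Gaussians $g_a$.
\end{definition}

Freeing up to $t$ spins in place of two handles both families, with the exponents of
\cite{CK}.

\begin{theorem}[Corollary~\ref{cor:mrf}, Informal; {\cite[Theorems 1.10 and 1.12]{CK}}]
For all but an $O(n^{-t})$ fraction of instances, $\psi$ can be learned to $\ell_1$
error $\epsilon$, and $D_\psi$ to TV error $\epsilon$, from
$N=e^{O(B)}\cdot\poly(n^t,1/\epsilon)$ samples in time $O(n^tN)$. Here
$B=\beta^2t+\beta t\sqrt{\log n}$ for $\D_{G,\beta,t}$, and
$B=\beta^2t^2+\beta t\sqrt{t\log n}$ for the pure $t$-spin model.
\end{theorem}

The paper \cite{CK} also states exact-recovery bounds for Rademacher weights, obtained
from a modified multi-round algorithm. These are separate results, and we do not
reprove their rates.

\subsection{Related Work}
Efficient algorithms for models of bounded width include those of
\cite{Bre,VMLC,KM,WSD}. Beyond bounded width, the closest works are \cite{GM} and
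\cite{CK}, which we review in Section~\ref{sec:old}. A quantum analogue of the problem,
for the SYK model, was recently studied in \cite{AACH}.

Several of our ingredients are borrowed. Deleting the interactions of a few spins is
the cavity method of spin glass theory \cite{MPV,Tal}, of which we use only the
defining identity. The insight that learning can rest on the subgaussianity of the
weights at a vertex, together with their independence from the other weights, is due
to \cite{CK}. Detecting a wrong coefficient by flipping spins, and treating the
coefficients of a polynomial from the top degree down, come from \cite{KM}. In a
related spirit, \cite{GM} observed that low temperature causes no difficulty when the
data are single Glauber updates of uniformly random configurations. Our contribution
is to run the recovery argument itself under the cavity measure, which removes the
need to understand typical samples of the true model.

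\section{Preliminaries}
Throughout, $n\ge2$ and logarithms are natural. We expand functions on $\cube n$ as
$p=\sum_U\widehat p(U)\chi_U$, where $\chi_U(x)=\prod_{i\in U}x_i$, and set
$\norm p_1=\sum_U|\widehat p(U)|$. For matrices and vectors, $\norm\cdot_\infty$ is the
largest absolute entry. The constant term of $\psi$ does not affect $D_\psi$, so we
take it to be zero. An Ising model is $D_\psi$ with $\psi$ quadratic.

The \emph{local field} at $i$ is
$m_i=\sum_{U\ni i}\widehat\psi(U)\chi_{U\setminus\{i\}}$. For an Ising model,
$m_i(x)=A_i\cdot x+h_i$. Neither $m_i$ nor $\psi-x_im_i$ depends on $x_i$, so for
$X\sim D_\psi$ we have
\begin{equation}\label{eq:cond}
 \E[X_i\mid X_{[n]\setminus\{i\}}]=\tanh m_i(X).
\end{equation}
The \emph{loss} of a function $p$ at $i$ is
$L_i(p)=\E_{D_\psi}[(\tanh p-\tanh m_i)^2]$.

A random variable $Y$ is \emph{$s$-subgaussian} if $\E e^{qY}\le e^{q^2s^2/2}$ for all
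$q\in\R$. This implies $\Pr[|Y|>su]\le2e^{-u^2/2}$ for $u>0$. Standard Gaussian and
Rademacher variables are $1$-subgaussian, and $s^2$ adds over independent sums. We use
only the following property of the random weights.

\begin{definition}[Scale]
A random polynomial $\psi$ has \emph{scale} $\gamma>0$ if its coefficients are
independent, $\widehat\psi(U)$ is $s_U$-subgaussian, and
$\sum_{U\ni i}s_U^2\le\gamma^2$ for every $i$.
\end{definition}

The model $\D_{G,\beta}$ has scale $\gamma$, with $\gamma$ as in
Definition~\ref{def:ising}.

\begin{fact}\label{fact:tanh}
(a) For $a,b\in\R$, we have $\tanh|a-b|\le e^{2|b|}\,|\tanh a-\tanh b|$.
(b) If $0<\epsilon\le1$ and $\tanh a\le\epsilon/2$, then $a\le\epsilon$.
\end{fact}
\begin{proof}
We have $\tanh(a-b)=(\tanh a-\tanh b)/(1-\tanh a\tanh b)$, and the denominator is at
least $1-\tanh|b|=2/(e^{2|b|}+1)\ge e^{-2|b|}$. For (b), concavity gives
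$\tanh\epsilon\ge\epsilon\tanh1\ge\epsilon/2$.
\end{proof}

\begin{fact}\label{fact:tv}
If $\norm{\psi-\tilde\psi}_1\le\epsilon$, then $\kl(D_\psi,D_{\tilde\psi})$ and
$\tv(D_\psi,D_{\tilde\psi})$ are at most $2\epsilon$.
\end{fact}
\begin{proof}
The functions $e^\psi$ and $e^{\tilde\psi}$ agree up to a factor $e^\epsilon$, and so
do their sums. Hence the two distributions agree pointwise up to a factor
$e^{2\epsilon}$. This gives $\kl\le2\epsilon$ and $\tv\le1-e^{-2\epsilon}\le2\epsilon$.
\end{proof}

\section{Learning Random Ising Models}
We recall what Sparsitron provides and how \cite{CK} proceed from there. The new proof
is in Section~\ref{sec:new}.

\subsection{The Guarantee of Sparsitron}
The following is \cite[Theorem 3.1]{KM} for the link function $(1+\tanh)/2$.

\begin{theorem}[\cite{KM}]\label{thm:sparsitron}
Let $(Z,Y)\in\cube M\times\{\pm1\}$ have any distribution with
$\E[Y\mid Z]=\tanh(w\cdot Z)$, where $\norm w_1\le\lambda$. Given $\lambda$, parameters
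$\eta,\delta\in(0,1)$, and $N=O(\lambda^2\log(M/\delta\eta)/\eta^2)$ independent
samples, Sparsitron runs in time $O(MN)$. With probability at least $1-\delta$, its
output $v$ satisfies $\E[(\tanh(v\cdot Z)-\tanh(w\cdot Z))^2]\le\eta$.
\end{theorem}

By \eqref{eq:cond}, this applies to an Ising model with $Y=X_i$ and
$Z=(1,X_{[n]\setminus\{i\}})$. It yields an affine function $p_i$ of the spins other
than $i$ with $L_i(p_i)\le\eta$, at a cost polynomial in the width. The whole
difficulty is to pass from small loss to accurate coefficients without losing a factor
$e^{O(\lambda)}$.

\subsection{The Analysis of Chandrasekaran and Klivans}\label{sec:old}
Two things can hide an error in $A_{ij}$. A large $|m_i(X)|$ saturates the hyperbolic
tangent, and a large $|m_j(X)|$ freezes $X_j$. The proof in \cite{CK} rules these out
in three steps.
\begin{itemize}
\item (\emph{Step 1}) Bound the Gibbs average of an exponential of the squared local
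field. The Gibbs measure depends on the weights in that field, and a lower bound on the
partition function is used to decouple them.
\item (\emph{Step 2}) Deduce that $|m_i(X)|\le C=O(\beta^2+\beta\sqrt{\log n})$ for
most samples $X$.
\item (\emph{Step 3}) Bound the entries of $A$ and apply \cite[Theorem 6.1]{GM}. That
theorem restricts to samples on which $m_i$ and $m_j$ are both small, shows that $X_j$
remains $e^{-O(C)}$-unbiased there, and derives a lower bound on the loss.
\end{itemize}
For MRFs, \cite{CK} introduce a notion of smoothness on Hamming balls, redo Steps 1
and 2 for it, and replace Step 3 with three lemmas on polynomial recovery. We use none
of these statements.

\subsection{Parameter Recovery by Freeing Two Spins}\label{sec:new}
The degree of $\psi$ plays no role in our two lemmas, so we state them for general
$\psi$. For $i\in S\subseteq[n]$, define
\[
 W_S=\sum_{U\cap S\ne\emptyset}\widehat\psi(U)\chi_U,\qquad
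 \nu_S=D_{\psi-W_S},\qquad
 K_{i,S}=\E_{\nu_S}\bigl[e^{|W_S|+4|m_i|}\bigr].
\]
Thus the \emph{cavity measure} $\nu_S$ is the model with all terms touching $S$
deleted. Under $\nu_S$, the spins in $S$ are independent fair coins, independent of the
remaining spins. This measure appears only in the analysis.

The first lemma is deterministic. It turns small loss under the true model into
closeness of $p$ and $m_i$ under the cavity measure.

\begin{lemma}\label{lem:transfer}
For every $p:\cube n\to\R$ and all $i\in S\subseteq[n]$,
\[
 \E_{\nu_S}\bigl[\tanh|p-m_i|\bigr]\le K_{i,S}\sqrt{L_i(p)}.
\]
\end{lemma}
\begin{proof}
Write $W=W_S$, $\nu=\nu_S$ and $\Delta=\tanh p-\tanh m_i$. Since
$D_\psi(x)=e^{W(x)}\nu(x)/\E_\nu[e^W]$, we have
$\E_\nu[e^W\Delta^2]=\E_\nu[e^W]\,L_i(p)$. By Fact~\ref{fact:tanh}(a) and
Cauchy-Schwarz,
\[
 \bigl(\E_\nu[\tanh|p-m_i|]\bigr)^2
 \le\bigl(\E_\nu[e^{2|m_i|}|\Delta|]\bigr)^2
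 \le\E_\nu[e^{4|m_i|-W}]\;\E_\nu[e^W\Delta^2]
 \le K_{i,S}^2\,L_i(p).\qedhere
\]
\end{proof}

The second lemma bounds the price $K_{i,S}$ when the weights are random.

\begin{lemma}\label{lem:cost}
Let $\psi$ have scale $\gamma$, let $i\in S$ with $|S|\le t$, and put
$s=5\gamma\sqrt t$. For every $u>0$,
\[
 \Pr_\psi\bigl[K_{i,S}>e^{s^2+su}\bigr]\le4e^{-u^2/2}.
\]
\end{lemma}
\begin{proof}
For fixed $x$, the quantity $|W_S(x)|+4|m_i(x)|$ is the largest of the four sums
$\pm W_S(x)\pm4m_i(x)$. Each sum is a linear combination of the coefficients
$\widehat\psi(U)$ with $U\cap S\neq\emptyset$, with multipliers in $[-5,5]$. These
coefficients have $\sum s_U^2\le t\gamma^2$, so each sum is $s$-subgaussian. They are
also independent of $\nu_S$, which is determined by the other coefficients. Hence, for
$q\ge1$, Jensen's inequality gives
\[
 \E_\psi[K_{i,S}^q]
 \le\sum_x\E_\psi[\nu_S(x)]\cdot\E_\psi\bigl[e^{q(|W_S(x)|+4|m_i(x)|)}\bigr]
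 \le4e^{q^2s^2/2}.
\]
By Markov's inequality, $\Pr[K_{i,S}>e^{qs^2}]\le4e^{-q^2s^2/2}$. Take $q=1+u/s$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:ising}
Let $G$ have maximum degree $d$, and let $0<\epsilon,\delta\le1$. With probability at
least $1-6/n$ over $D_{A,h}\sim\D_{G,\beta}$, the following holds. Given
\[
 N=\exp\bigl(O(\gamma^2+\gamma\sqrt{\log n})\bigr)\cdot
 O\Bigl(\frac{\gamma^2(d+\log n)\log(n/\delta\epsilon)}{\epsilon^4}\Bigr)
\]
samples, Sparsitron run at every vertex takes total time $O(n^2N)$. With probability
at least $1-\delta$, it returns $\widehat A,\widehat h$ with
$\norm{A-\widehat A}_\infty\le\epsilon$ and $\norm{h-\widehat h}_\infty\le n\epsilon$.
\end{theorem}
\begin{proof}
Put $s=5\sqrt2\,\gamma$, $K=\exp(s^2+s\sqrt{6\log n})$ and
$\lambda=\gamma\sqrt{2d+4\log n}$. By Lemma~\ref{lem:cost} and a union bound,
$K_{i,\{i,j\}}\le K$ for all $i\ne j$, except with probability $4/n$. Also,
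$\norm{m_i}_1=\max_x|m_i(x)|$ is the largest absolute value of at most $2^d$ variables,
each $\gamma$-subgaussian. So the width is at most $\lambda$, except with probability
$n\cdot2^d\cdot2e^{-d}n^{-2}\le2/n$. Fix an instance satisfying both bounds.

Apply Theorem~\ref{thm:sparsitron} at each vertex, on the same samples, with
$\eta=(\epsilon/4K)^2$ and failure probability $\delta/n$. This takes
$O(\lambda^2K^4\log(nK/\delta\epsilon)/\epsilon^4)$ samples, which is within the stated
bound, and time $O(n^2N)$. With probability at least $1-\delta$, we obtain affine
functions $p_i$ with $L_i(p_i)\le\eta$ for all $i$.

Fix $i$ and write the error as $r(x)=p_i(x)-m_i(x)=r_0+\sum_{j\ne i}r_jx_j$. For each
$j\ne i$, Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:small}
 \E_{\nu_{\{i,j\}}}\bigl[\tanh|r|\bigr]\le\epsilon/4.
\end{equation}
Flipping $x_j$ changes $r(x)$ by $2|r_j|$, so at least one of the two values of $x_j$
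makes $|r(x)|\ge|r_j|$. Under $\nu_{\{i,j\}}$, the spin $x_j$ is an independent fair
coin. Thus $\frac12\tanh|r_j|\le\epsilon/4$, and $|r_j|\le\epsilon$ by
Fact~\ref{fact:tanh}(b). Moreover, \eqref{eq:small} implies that $|r(x)|\le\epsilon$ for
some $x$. Hence $|r_0|\le\epsilon+\sum_{j\neq i}|r_j|\le n\epsilon$.

It remains to output the constant term of $p_i$ as $\widehat h_i$ and, for $i<j$, its
coefficient of $x_j$ as $\widehat A_{ij}=\widehat A_{ji}$.
\end{proof}

\begin{corollary}\label{cor:sk}
Let $\beta>0$ and $0<\epsilon,\delta\le1$. With probability at least $1-6/n$ over
$D_{A,h}\sim\SK(\beta)$, or over any $\D_{G,\beta}$, the following holds. From
$N=\exp(O(\beta^2+\beta\sqrt{\log n}))\cdot\poly(n)\cdot\log(n/\delta\epsilon)/\epsilon^4$
samples, in time $O(n^2N)$ and with probability at least $1-\delta$, we obtain
$\widehat A,\widehat h$ for which $\norm{A-\widehat A}_\infty$,
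$\norm{h-\widehat h}_\infty$ and $\tv(D_{A,h},D_{\widehat A,\widehat h})$ are all at most
$\epsilon$.
\end{corollary}
\begin{proof}
The SK model is $\D_{G,\beta}$ on the complete graph. Apply Theorem~\ref{thm:ising}
with accuracy $\epsilon/4n^2$. The errors in all the parameters then sum to at most
$\epsilon/2$, and Fact~\ref{fact:tv} bounds the TV distance. Since $\gamma\le\beta+1$,
replacing $\gamma$ by $\beta$ in the exponent costs a factor
$e^{O(\sqrt{\log n})}\le\poly(n)$.
\end{proof}

\begin{remark}[The field at small $\beta$]\label{rem:field}
If the field is zero or $\beta=\Omega(1)$, then $\gamma=O(\beta)$ and
Theorem~\ref{thm:ising} implies \cite[Theorems 3.5 and 3.7]{CK} as printed. This is
also the range covered by their proof, which treats $h_i$ as $O(\beta)$-subgaussian;
their Remark~3.10 adds the variance of the field, as we do.

For a Rademacher field we can keep $\beta$ in the exponent for every $\beta>0$.
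Condition on $h$. It adds at most $6$ to $|W_{\{i,j\}}|+4|m_i|$ and at most $1$ to the
width. So the proof runs with $\gamma=\beta$, after replacing $K$ by $e^6K$ and
$\lambda$ by $\lambda+1$.

For a Gaussian field this is impossible. Let $G$ be a perfect matching, with
$\beta=1/\sqrt{\log n}$ and $\epsilon=\beta/100$. The bound with $\beta$ in the exponent
would be polylogarithmic in $n$. Choose one endpoint of each edge in advance, let $i$ be
the chosen vertex of largest field, and let $j$ be its partner. With probability
$1-o(1)$ we have $h_i\ge\sqrt{\log n}$ and $|A_{ij}|\le1$, and then $X_i=1$ in every
sample with probability $1-o(1)$. Up to $o(1)$ in total variation, the data therefore
depend on $A_{ij}$ only through $A_{ij}+h_j$. Given this sum, $A_{ij}$ is Gaussian with
standard deviation at least $\beta/2$, so it cannot be reliably estimated to within
$\epsilon$.
\end{remark}

\section{Learning Random MRFs}
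Higher degree needs no new probabilistic estimate. To isolate the coefficient of a
monomial, we free all of its spins and average over them.

\begin{theorem}\label{thm:mrf}
Let $\psi$ be a random polynomial of scale $\gamma$ and degree at most $t$, where
$t\ge2$, and let $0<\epsilon,\delta\le1$. With probability at least $1-6n^{-t}$ over
$\psi$, the following holds. From
\[
 N=\exp\bigl(O(\gamma^2t+\gamma t\sqrt{\log n})\bigr)\cdot n^{O(t)}\cdot
 \log(n/\delta\epsilon)/\epsilon^4
\]
samples of $D_\psi$, in time $O(n^tN)$ and with probability at least $1-\delta$, we
obtain $\tilde\psi$ with $\norm{\psi-\tilde\psi}_1\le\epsilon$. In particular,
$\kl(D_\psi,D_{\tilde\psi})$ and $\tv(D_\psi,D_{\tilde\psi})$ are at most $2\epsilon$.
\end{theorem}
\begin{proof}
Put $s=5\gamma\sqrt t$, $u=\sqrt{4t\log n}$ and $K=e^{s^2+su}$. There are at most $n^t$
pairs $(i,S)$ with $i\in S$ and $|S|\le t$. By Lemma~\ref{lem:cost} and the subgaussian
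tail bound, all of them satisfy $K_{i,S}\le K$ and $|\widehat\psi(S)|\le\gamma u$, except
with probability $6n^{-t}$. Fix such a $\psi$.

At each vertex $i$, apply Theorem~\ref{thm:sparsitron} with the features $\chi_T$, for
$T\subseteq[n]\setminus\{i\}$ and $|T|\le t-1$. There are at most $n^{t-1}$ features, so
we may take $\lambda=n^{t-1}\gamma u$. Use failure probability $\delta/n$ and
$\eta=(\alpha/2^tK)^2$, where $\alpha=\epsilon/(2n)^{2t}$. The sample size and running
time are as stated. With probability at least $1-\delta$, we obtain polynomials $p_i$
with $L_i(p_i)\le\eta$ for all $i$.

Fix $i$ and a feature $T$, and let $r=p_i-m_i$. For any values of the spins outside
$T$, the uniform average of $r\chi_T$ over the spins in $T$ is
$\sum_{U\supseteq T}\widehat r(U)\chi_{U\setminus T}(x)$. So some setting of the spins in
$T$ gives
\[
 |r(x)|\ge b,\qquad\text{where } b=|\widehat r(T)|-\sum_{U\supsetneq T}|\widehat r(U)|.
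\]
Under $\nu_{T\cup\{i\}}$, this setting has conditional probability
$2^{-|T|}\ge2^{1-t}$. Lemma~\ref{lem:transfer} now gives
$2^{1-t}\tanh b\le2^{-t}\alpha$. Thus $b\le\alpha$ by Fact~\ref{fact:tanh}(b), that is,
\[
 |\widehat r(T)|\le\alpha+\sum_{U\supsetneq T}|\widehat r(U)|.
\]
It follows by induction on $k=t-1-|T|$ that $|\widehat r(T)|\le(2n)^k\alpha$. Indeed,
$T$ has at most $n^\ell$ supersets with $\ell$ more elements, and
$1+\sum_{\ell=1}^kn^\ell(2n)^{k-\ell}=1+(2^k-1)n^k\le(2n)^k$.

For each nonempty $U$ with $|U|\le t$, let the coefficient of $\chi_U$ in $\tilde\psi$
be $\widehat{p_i}(U\setminus\{i\})$, where $i=\min U$. Then
$\norm{\psi-\tilde\psi}_1\le n^t(2n)^{t-1}\alpha\le\epsilon$. The last assertion is
Fact~\ref{fact:tv}.
\end{proof}

\begin{corollary}\label{cor:mrf}
The conclusion of Theorem~\ref{thm:mrf} holds for $\D_{G,\beta,t}$ with exponent
$O(\beta^2t+\beta t\sqrt{\log n})$, and for the pure $t$-spin model with exponent
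$O(\beta^2t^2+\beta t\sqrt{t\log n})$.
\end{corollary}
\begin{proof}
A vertex of $G$ lies in at most $(d+1)^{t-1}$ cliques of size at most $t$, so
$\D_{G,\beta,t}$ has scale $\beta$. In the pure $t$-spin model, each $g_a$ contributes to
exactly one monomial once we substitute $x_j^2=1$. The coefficients are therefore
independent centered Gaussians. At most $tn^{t-1}$ tuples $a$ contain a given index, so
the model has scale $\beta\sqrt t$.
\end{proof}

\begin{remark}[Structure learning]
In $\D_{G,\beta,t}$, and in $\D_{G,\beta}$ with $t=2$, every edge has a coefficient of
magnitude at least $\beta n^{-3t}$, except with probability $n^{-t}$. This follows from
a union bound, since $\Pr[|g|<n^{-2t}]\le n^{-2t}$ for Gaussian or Rademacher $g$.
Estimating to accuracy $\min(1,\beta n^{-3t}/3)$ and thresholding at $\beta n^{-3t}/2$
therefore recovers $G$.
\end{remark}

\begin{thebibliography}{AACH26}

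\bibitem[AACH26]{AACH}
Anurag Anshu, Srinivasan Arunachalam, Sitan Chen, and Yeongwoo Hwang.
Learning SYK Hamiltonians. arXiv:2610.02178, 2026.

\bibitem[AJK$^+$24]{AJKPV}
Nima Anari, Vishesh Jain, Frederic Koehler, Huy Tuan Pham, and Thuy-Duong Vuong.
Universality of spectral independence with applications to fast mixing in spin glasses.
In \emph{SODA}, pages 5029--5056, 2024.

\bibitem[Bre15]{Bre}
Guy Bresler. Efficiently learning Ising models on arbitrary graphs.
In \emph{STOC}, pages 771--782, 2015.

\bibitem[CK24]{CK}
Gautam Chandrasekaran and Adam R. Klivans.
Learning the Sherrington-Kirkpatrick model even at low temperature.
arXiv:2411.11174, 2024.

\bibitem[GM24]{GM}
Jason Gaitonde and Elchanan Mossel.
A unified approach to learning Ising models: Beyond independence and bounded width.
In \emph{STOC}, pages 503--514, 2024. arXiv:2311.09197.

\bibitem[KM17]{KM}
Adam R. Klivans and Raghu Meka.
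Learning graphical models using multiplicative weights.
In \emph{FOCS}, pages 343--354, 2017. arXiv:1706.06274.

\bibitem[MPV87]{MPV}
Marc M\'ezard, Giorgio Parisi, and Miguel Angel Virasoro.
\emph{Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem[SW12]{SW}
Narayana P. Santhanam and Martin J. Wainwright.
Information-theoretic limits of selecting binary graphical models in high dimensions.
\emph{IEEE Transactions on Information Theory}, 58(7):4117--4134, 2012.

\bibitem[Tal10]{Tal}
Michel Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I: Basic Examples}.
Springer, 2010.

\bibitem[VMLC16]{VMLC}
Marc Vuffray, Sidhant Misra, Andrey Y. Lokhov, and Michael Chertkov.
Interaction screening: Efficient and sample-optimal learning of Ising models.
In \emph{NeurIPS}, pages 2595--2603, 2016.

\bibitem[WSD19]{WSD}
Shanshan Wu, Sujay Sanghavi, and Alexandros G. Dimakis.
Sparse logistic regression learns all discrete pairwise graphical models.
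In \emph{NeurIPS}, 2019.

\end{thebibliography}
\end{document}
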